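# Kernel Autocovariance Operators with Unsupervised Kernels: Spectral Estimation for Nondegenerate Markov Chains without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel-based dynamic mode decomposition when the kernel or dictionary is learned from the trajectory that is also used to estimate the autocovariance operators. The process is a stationary Markov chain, not necessarily reversible, whose transition density is bounded above and below. The learning algorithm is arbitrary, except that it receives the $n$ observed states in random order. For a model with $d$ degrees of freedom, we show that the estimated eigenvalues deviate by more than a fixed tolerance from those of a noise-free reference matrix with probability $O(d/n)$. This bound is sharp. If $d=o(n)$ and the learned spaces asymptotically fit every bounded function on the sample, the estimated spectrum converges in probability to that of the transition operator, with multiplicities and without spurious eigenvalues. A simple nonzero eigenvalue is then estimated at rate $n^{-1/2}$ with the efficient Gaussian limit, provided the in-sample approximation errors of its left and right eigenfunctions have product $o_P(n^{-1/2})$. The main tool is a Bessel inequality for the time order of a trajectory, conditionally on the states it visits.

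## 1. Introduction

Eigenvalues of a *Markov transition operator* describe the relaxation times and oscillation frequencies of a random dynamical system. *Markov state models*, *extended dynamic mode decomposition* (EDMD) and *kernel EDMD* (Williams et al., 2015) all estimate them by the eigenvalues of an operator formed from two empirical *kernel autocovariance operators* (Klus et al., 2020). Mollenhauer et al. (2022) developed the statistical theory of these autocovariance operators for a fixed kernel and a single trajectory. They left open the spectral convergence of the resulting estimator, which is not self-adjoint.

Several results in this direction are available. Korda and Mezić (2018) treat iterated limits in sample size and dictionary size. Kostic et al. (2023) prove eigenvalue bounds for rank-constrained kernel estimators of compact self-adjoint operators. Kostic et al. (2026) prove spectral consistency of Toeplitz-based estimators, and Kachaiev et al. (2026) bound the error of least squares estimates along one trajectory. In econometrics, Christensen (2017) obtains efficient estimates of a principal eigenvalue from a deterministic sieve.

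In applications, the function space usually depends on the data. States are defined by clustering the observed points, and features come from diffusion maps (Berry et al., 2015) or autoencoders. The same trajectory is then used again to estimate the dynamics. Concentration inequalities for a fixed kernel no longer apply, and the usual safeguards are cross-validation (McGibbon and Pande, 2015) and a posteriori residual checks (Colbrook and Townsend, 2024). A uniform law of large numbers would require a bound on the complexity of the learning algorithm.

We show that neither such a bound nor a second sample is needed, as long as the algorithm does not see the *time order* of the states. It may be discontinuous, its output need not converge, and its features may behave arbitrarily away from the sample. To our knowledge, no earlier spectral guarantee holds at this level of generality.

For stationary Markov chains with a transition density bounded above and below, we obtain the following.

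1. A Bessel inequality for polynomials of every degree in the time order, conditionally on the visited states (Theorem 3).
2. A finite sample bound of order $d/n$ on the probability of spectral overfitting, uniform over all unsupervised algorithms (Theorem 6).
3. When $d=o(n)$:
   - convergence of the whole spectrum, under an in-sample approximation condition (Theorem 8);
   - an empirical variational principle for reversible chains, with no approximation condition (Corollary 9);
   - an efficient central limit theorem for simple nonzero eigenvalues, when the approximation errors are small enough (Theorem 10).
4. Examples showing that the order $d/n$ is sharp, that access to the time order invalidates the conclusions, and that fast mixing cannot replace the density assumption (Proposition 14).

These results do not follow from convergence in operator norm, which can fail once $d\gg\sqrt n$. We instead bound the coefficients of a characteristic polynomial. This method is due to Bordenave et al. (2022) for matrices with independent entries, and Coste et al. (2024) applied it to sums of uniform permutations. The closest random matrix result is that of Bordenave et al. (2020), who bound the second eigenvalue of a sparse bistochastic matrix multiplied by a uniform permutation. Their moment estimates also exploit cancellation on edges used only once. Our permutation is a nonuniform cycle with data-dependent weights; related laws appear in Harchaoui et al. (2024). We locate individual eigenvalues by the determinant identity used by Tao (2013). The statistical benefit of not symmetrizing a noisy matrix was observed by Chen et al. (2021).

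Section 2 fixes the setting, and Section 3 studies the time order. Sections 4–6 contain the error bound, the consistency results and the limit theorem. Section 7 gives applications and counterexamples. The two longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1 General Notation

We write $|u|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For $u,v\in\mathbb C^n$, set
$$\|u\|_n:=|u|/\sqrt n,\qquad \langle u,v\rangle_n:=u^\top v/n.$$
This pairing is bilinear.

List the nonzero eigenvalues of a compact operator with algebraic multiplicities, and add infinitely many zeros. The *spectral distance* $\rho(M,M')$ is the infimum, over all bijections between the lists of $M$ and $M'$, of the largest displacement. It satisfies the triangle inequality. Convergence in $\rho$ excludes both missing and spurious eigenvalues.

Every Hilbert–Schmidt operator $M$ satisfies
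$$\|(z-M)^{-1}\|\le\sum_{j\ge0}\frac{\|M\|_2^{\,j}}{\sqrt{j!}\;\operatorname{dist}(z,\operatorname{spec}M)^{j+1}}\tag{1}$$
outside its spectrum (Gil', 2003, Chapter 6).

**Assumption 1 (Nondegenerate Markov chain).** The process $(X_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a Polish space $E$ with marginal law $\pi$. Its transition probability is $p(y,y')\,\pi(dy')$, where $1/B\le p\le B$ for some $B\ge2$.

This assumption is in force unless stated otherwise. It holds, for instance, for a smooth nondegenerate diffusion on a closed connected manifold, observed at any positive time step.

After a change on a null set, $p$ integrates to one in either argument. The transition operator
$$\mathcal Kh(y):=\int p(y,y')h(y')\,\pi(dy')$$
is Hilbert–Schmidt on $L^2(\pi)$. It contracts the oscillation of a function by the factor $\theta:=1-1/B$. Hence the $j$-step densities satisfy
$$p^{(j)}\le B,\qquad |p^{(j)}-1|\le B\theta^{j-1}.\tag{2}$$

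The constants $c,C>0$ may change from line to line. They depend only on $B$ and, when one is present, the tolerance $\varepsilon$.

### 2.2 Unsupervised Kernels

Let $n\ge2$, and let $\sigma$ be a uniform random permutation of $\{1,\dots,n\}$, independent of the chain. The *shuffled sample* is $x=(x_1,\dots,x_n)$ with $x_i:=X_{\sigma(i)}$.

**Definition 2 (Unsupervised kernel).** A real positive semi-definite kernel $k$ on $E$, together with a regularization parameter $\gamma\ge0$, is *unsupervised* if both are functions of $x$, with $\gamma$ and the Gram matrix $G=(k(x_i,x_j))$ measurable. Auxiliary randomness independent of the chain and of $\sigma$ is allowed and is regarded as part of $x$.

Every permutation-invariant rule is unsupervised. A learned dictionary $h_1,\dots,h_d$ corresponds to $k(y,y')=\sum_jh_j(y)h_j(y')$.

Let $\mathscr H$ be the reproducing kernel Hilbert space of $k$, with feature map $\varphi$. We identify a function with its vector of values at $x_1,\dots,x_n$. The *hat matrix*
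$$H:=G(G+n\gamma I)^\dagger$$
is symmetric, and $0\le H\le I$. We measure degrees of freedom by $\operatorname{tr}H^2$. This is at most $d$ for a dictionary of size $d$, and at most $\sup_yk(y,y)/\gamma$ when $\gamma>0$.

The *in-sample approximation error* $a_n(f)$ of a function $f$ is defined by
$$a_n(f)^2:=\min_{h\in\mathscr H}\big(\|f-h\|_n^2+\gamma\|h\|_{\mathscr H}^2\big)=\langle\bar f,(I-H)f\rangle_n,$$
where $\mathscr H$ is complexified if necessary. It is a seminorm, and $\|(I-H)f\|_n\le a_n(f)\le\|f\|_n$.

We call a sequence of unsupervised kernels *rich* if $a_n(f)\to0$ in probability for every bounded measurable $f$. It suffices to check this on a dense subset of $L^2(\pi)$.

### 2.3 Kernel Autocovariance Operators

With $(u\otimes v)h:=\langle h,v\rangle_{\mathscr H}\,u$, define
$$C_n(0):=\frac1n\sum_{t=1}^{n-1}\varphi(X_t)\otimes\varphi(X_t),\qquad C_n(1):=\frac1n\sum_{t=1}^{n-1}\varphi(X_{t+1})\otimes\varphi(X_t).$$
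We study the estimator
$$\widehat{\mathcal K}:=(C_n(0)+\gamma I)^\dagger C_n(1)^*.$$
For $\gamma>0$, this is the estimator of Mollenhauer et al. (2022, Section 8), up to a rescaling of $\gamma$. For $\gamma=0$ it is EDMD. For indicator functions of a partition it is the row-normalized matrix of transition counts. A time lag $\eta$ is covered by applying the whole procedure to $(X_{\eta t})_t$.

We compare $\widehat{\mathcal K}$ with the *reference matrix* $HA$, where
$$A_{ij}:=p(x_i,x_j)/n.$$
The estimator regresses the observed value $h(X_{t+1})$ on $X_t$. The reference matrix performs the same regression with that value replaced by the sample quadrature of $\mathcal Kh(X_t)$. It uses the learned space and the true dynamics, but none of the observed transitions.

## 3. The Time Order Given the Sample

We first close the trajectory into a cycle. Let $\mathbb P^\circ$ be the law whose density with respect to $\mathbb P$ is proportional to $p(X_n,X_1)$. This density lies in $[B^{-2},B^2]$. Probability bounds therefore transfer between the two laws up to a constant, and the symbols $O_P$ and $o_P$ have the same meaning under both.

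Let $\tau(i):=\sigma^{-1}(\sigma(i)+1)$, with addition modulo $n$, be the label following $i$. Let $\ell:=\sigma^{-1}(n)$ be the last label. The map $\sigma\mapsto(\tau,\ell)$ is a bijection onto the pairs consisting of an $n$-cycle and a label, and
$$\mathbb P^\circ[\tau,\ell\mid x]\ \propto\ \prod_{i=1}^np(x_i,x_{\tau(i)}).\tag{3}$$
In particular, under $\mathbb P^\circ$ the label $\ell$ is uniform and independent of $(x,\tau)$. Put
$$S_{ij}:=\mathbf 1\{\tau(i)=j\},\qquad W:=S-A.$$

Let $\mathcal T_m$ be the family of sets of $m$ directed edges on $\{1,\dots,n\}$ with distinct tails and distinct heads. Loops are allowed. For $T\in\mathcal T_m$, write $W_T:=\prod_{(i,j)\in T}W_{ij}$.

**Theorem 3 (Conditional Bessel inequality).** *Under Assumption 1, there is a function $\Xi=\Xi(x)\ge1$ with $\mathbb E^\circ\Xi\le C$ such that, for all $m\ge1$ and all complex coefficients $c_T=c_T(x)$,*
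$$\mathbb E^\circ\Big[\Big|\sum_{T\in\mathcal T_m}c_TW_T\Big|^2\ \Big|\ x\Big]\le\Xi\,\Big(\frac Cn\Big)^m\sum_{T\in\mathcal T_m}|c_T|^2.$$

The proof is in Appendix A.1. Up to the factor $\Xi C^m$, this is the value one would get if $W$ had independent centered entries of variance $1/n$. Since the inequality is conditional on $x$, it applies to the output of any unsupervised algorithm.

**Lemma 4 (Resolvent of the noise).** *Let $\varepsilon>0$ and $\operatorname{tr}H^2\le d$, where $d$ is deterministic and $r:=\sqrt{d/n}\le c$. There is an event $\Omega_0$, determined by $(x,\tau)$, with $\mathbb P^\circ[\Omega_0^c]\le Cr^2$, on which*
$$\Gamma_z:=W(I-HW/z)^{-1}$$
*exists for all $|z|\ge\varepsilon$. For complex matrices $L,L'$ depending only on $x$,*
$$\mathbb E^\circ\Big[\mathbf 1_{\Omega_0}\sup_{|z|\ge\varepsilon}\|L\Gamma_zL'\|_2^2\ \Big|\ x\Big]\le\frac{C\,\Xi}n\|L\|_2^2\|L'\|_2^2.\tag{4}$$
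*If $r\to0$, then for vectors $u,v$ depending only on $x$,*
$$\sup_{|z|\ge\varepsilon}|\langle u,(\Gamma_z-W)v\rangle_n|=o_P(n^{-1/2})\,\|u\|_n\|v\|_n.\tag{5}$$

*Proof.* For a matrix $M=M(x)$, write $\det(I-MW)=\sum_m(-1)^mq_m(M)$, with $q_m$ homogeneous of degree $m$. The Cauchy–Binet formula gives
$$q_m(M)=\sum_{|J|=|J'|=m}\det M_{J',J}\,\det W_{J,J'}.$$
Expanding the last determinant yields a polynomial of the form in Theorem 3, with
$$\sum_T|c_T|^2=m!\sum_{J,J'}|\det M_{J',J}|^2\le\|M\|_2^{2m}.$$
The inequality holds because the sum over $J,J'$ is the $m$-th elementary symmetric function of the squared singular values of $M$. Writing $\|\cdot\|_x$ for the conditional $L^2$ norm, we obtain
$$\|q_m(M)\|_x\le\Xi^{1/2}\big(C_0\|M\|_2/\sqrt n\big)^m,\qquad C_0=C_0(B).\tag{6}$$

Assume $4C_0r\le\varepsilon$, and put $\Theta(z):=\det(I-HW/z)$. Summing (6) gives
$$\mathbb E^\circ\sup_{|z|\ge\varepsilon}|\Theta(z)-1|^2\le Cr^2.$$
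Let $\Omega_0$ be the event that $|\Theta(z)-1|\le1/2$ for all $|z|\ge\varepsilon$.

Next let $q_m'$ be the derivative of $s\mapsto q_m(H+s\,vu^\top)$ at zero. Cauchy's formula on the circle $|s|=\sqrt d/(|u||v|)$, together with (6), gives
$$\|q_m'\|_x\le\Xi^{1/2}(2C_0)^mr^{m-1}|u||v|/\sqrt n.$$
By Jacobi's formula for the derivative of a determinant,
$$\Theta(z)\,u^\top\Gamma_zv=\sum_{m\ge1}(-1/z)^{m-1}q_m',\qquad q_1'=u^\top Wv.$$
Let $u^\top$ run through the rows of $L$ and $v$ through the columns of $L'$. For each $m$, add the squared bounds over these entries. Summing the resulting geometric series in $m$ proves (4). The terms with $m\ge2$ carry an extra factor $r$, and $\Theta=1+O_P(r)$ uniformly. This proves (5). ∎

On $\Omega_0$, define
$$H_z:=(I-HW/z)^{-1}H=H+H\Gamma_zH/z.$$
Then
$$z-HS=(I-HW/z)(z-H_zA).\tag{7}$$
Apply (4) with $L=H$, first with $L'=HA$ and then with $L'=He_i$. Since $\|A\|_2\le B$ and $\ell$ is uniform and independent of $(x,\tau)$, we get
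$$\mathbb E^\circ\Big[\mathbf 1_{\Omega_0}\sup_{|z|\ge\varepsilon}\big(\|(H_z-H)A\|_2^2+|H_ze_\ell|^2\big)\Big]\le Cr^2.\tag{8}$$

## 4. Finite Sample Error Bound

We need one deterministic observation.

**Lemma 5 (Spectral stability).** *For $\Lambda,\varepsilon>0$ there is $\beta>0$ with the following property. If $\|M\|_2\le\Lambda$, there is a finite union $\mathcal O$ of open discs, containing $\{|z|\le\varepsilon/8\}$, whose components have diameter at most $\varepsilon$ and outside which $\|(z-M)^{-1}\|\le1/\beta$. Consequently, $\rho(M,M')\le\varepsilon$ for every compact $M'$ with $\|M-M'\|<\beta$.*

*Proof.* At most $N:=64\Lambda^2/\varepsilon^2$ eigenvalues have modulus above $\varepsilon/8$. Put $\varepsilon':=\varepsilon/(4N+4)$. Take discs of radius $\varepsilon'$ about these eigenvalues and the disc of radius $\varepsilon/8+\varepsilon'$ about zero, and apply (1). Along the segment from $M$ to $M'$, no eigenvalue crosses $\partial\mathcal O$. The eigenvalues can therefore be matched within components. ∎

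**Theorem 6 (Error bound).** *Under Assumption 1, for every $\varepsilon>0$ there is a constant $C=C(B,\varepsilon)$ such that every unsupervised kernel satisfies*
$$\mathbb P\big[\rho(\widehat{\mathcal K},HA)>\varepsilon,\ \operatorname{tr}H^2\le d\big]\le C\,\frac dn\qquad\text{for all }n\ge2,\ d>0.$$

*Proof.* Replacing $k$ by zero when $\operatorname{tr}H^2>d$, we may assume $\operatorname{tr}H^2\le d$. We may also assume that $r=\sqrt{d/n}$ is small enough for Lemma 4 with $\varepsilon/8$ in place of $\varepsilon$, since otherwise the claim is trivial. We work under $\mathbb P^\circ$.

Let $\mathscr V$ be the span of the $\varphi(x_i)$, and let $\Phi:\mathscr V\to\mathbb R^n$ be evaluation on the sample. The estimator maps into $\mathscr V$ and vanishes on $\mathscr V^\perp$. The operator $Q:=\Phi^*\Phi+n\gamma I$ is invertible on $\mathscr V$, and
$$H=\Phi Q^{-1}\Phi^*,\qquad n(C_n(0)+\gamma I)=Q-\Phi^*e_\ell e_\ell^\top\Phi,\qquad nC_n(1)^*=\Phi^*(S-e_\ell e_{\tau(\ell)}^\top)\Phi.$$
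Put $b_z:=ze_\ell-e_{\tau(\ell)}$. If $H_{\ell\ell}<1$, Sylvester's determinant identity gives
$$(1-H_{\ell\ell})\det(I-\widehat{\mathcal K}/z)=\det\big(I-HS/z-He_\ell b_z^\top/z\big).$$
By (7), wherever $z-H_zA$ is invertible, this equals
$$\Theta(z)\det(I-H_zA/z)\,\chi(z),\qquad \chi(z):=1-b_z^\top(z-H_zA)^{-1}H_ze_\ell.\tag{9}$$

Take $\mathcal O$ and $\beta$ from Lemma 5 for $M=HA$ and $\Lambda=B$. By (8), outside an event of probability $Cr^2$, we are on $\Omega_0$ and have
$$\|(H_z-H)A\|\le\beta/2,\qquad |H_ze_\ell|\le c_1\qquad\text{for all }|z|\ge\varepsilon/8.$$
Here $c_1=c_1(B,\varepsilon)<1$ will be chosen small. Letting $z\to\infty$ shows that $H_{\ell\ell}\le c_1<1$.

For $z\notin\mathcal O$ and $s\in[0,1]$, the matrix $z-HA-s(H_z-H)A$ has an inverse of norm at most $2/\beta$. Hence $\det(I-H_zA/z)$ has no zeros outside $\mathcal O$. By the argument principle, it has as many zeros as $\det(I-HA/z)$ in each component of $\mathcal O$ not containing zero.

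Since $\|H_zA\|\le B+\beta/2$, we also have $(|z|+1)\|(z-H_zA)^{-1}\|\le C$ outside $\mathcal O$. Thus $|\chi-1|\le1/2$ there if $c_1$ is small enough. The factor $\Theta$ does not vanish for $|z|\ge\varepsilon/8$.

By (9) and Rouché's theorem, all eigenvalues of $\widehat{\mathcal K}$ lie in $\mathcal O$, and $\widehat{\mathcal K}$ and $HA$ have equally many in each component not containing zero. The remaining entries of both lists lie in the component of zero and can be matched there. ∎

## 5. Spectral Consistency

It remains to study the reference matrix. The next argument follows Koltchinskii and Giné (2000).

**Lemma 7 (Convergence of the reference matrix).** *Let $q:E^2\to\mathbb C$ be bounded and measurable, with integral operator $\mathcal K_q$ and matrix $A_q:=(q(x_i,x_j)/n)$. Then $\rho(A_q,\mathcal K_q)\to0$ in probability. For a rich sequence of kernels, also $\rho(HA_q,\mathcal K_q)\to0$ in probability.*

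*Proof.* Suppose first that $q(y,y')=\sum_{j\le m}u_j(y)v_j(y')$ with bounded factors. The nonzero eigenvalues of $HA_q$ are those of the $m\times m$ matrix $(\langle v_i,Hu_j\rangle_n)$. By richness and the ergodic theorem, this matrix converges in probability to $(\int v_iu_j\,d\pi)$, whose nonzero eigenvalues are those of $\mathcal K_q$.

In general, approximate $q$ in $L^2(\pi\otimes\pi)$ by a kernel $q'$ of this form. By (2),
$$\mathbb E\|A_q-A_{q'}\|_2^2\le B\|q-q'\|^2_{L^2(\pi\otimes\pi)}+O(1/n).$$
Apply Lemma 5 to $HA_q$ and to $\mathcal K_q$, with $\Lambda=\sup|q|$. The same proof works with $I$ in place of $H$. ∎

Theorem 6 and Lemma 7 together give the following result.

**Theorem 8 (Spectral consistency).** *Under Assumption 1, let the kernels be unsupervised and rich, with $\operatorname{tr}H^2/n\to0$ in probability. Then $\rho(\widehat{\mathcal K},\mathcal K)\to0$ in probability.*

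For reversible chains, exact Galerkin approximations underestimate the positive eigenvalues (Noé and Nüske, 2013). Overfitting can break this variational principle for empirical estimates (McGibbon and Pande, 2015). The next result shows that unsupervised learning preserves it asymptotically, however poor the learned features are. Write $\lambda_j(M)$ for the $j$-th largest real part in the eigenvalue list of $M$.

**Corollary 9 (Empirical variational principle).** *Under Assumption 1, let the chain be reversible and the kernels unsupervised, with $\operatorname{tr}H^2/n\to0$ in probability. Then the imaginary parts of the eigenvalues of $\widehat{\mathcal K}$ are uniformly $o_P(1)$, and*
$$\lambda_j(\widehat{\mathcal K})\le\lambda_j(\mathcal K)+o_P(1)\quad\text{uniformly in }j.$$

*Proof.* The matrix $A$ is almost surely symmetric, so $HA$ has the real eigenvalues of $H^{1/2}AH^{1/2}$. Since $\|H^{1/2}\|\le1$, the Courant–Fischer theorem gives $\lambda_j(HA)\le\lambda_j(A)$. Now use Theorem 6 and the first assertion of Lemma 7. ∎

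## 6. Asymptotic Error Behavior

Let $\lambda\ne0$ be an algebraically simple eigenvalue of $\mathcal K$. Choose right and left eigenfunctions with
$$\mathcal Kf=\lambda f,\qquad\int g(y)p(y,\cdot)\,\pi(dy)=\lambda g,\qquad\int fg\,d\pi=1.$$
They have bounded versions for which these identities hold everywhere. The variables
$$\zeta_t:=g(X_t)\big(f(X_{t+1})-\lambda f(X_t)\big)$$
are bounded stationary martingale differences.

**Theorem 10 (Central limit theorem).** *Under the assumptions of Theorem 8, let $\widehat\lambda$ be the eigenvalue of $\widehat{\mathcal K}$ nearest to the simple eigenvalue $\lambda\ne0$. Then*
$$\widehat\lambda-\lambda=\frac1n\sum_{t=1}^{n-1}\zeta_t+O_P\big(a_n(f)\,a_n(g)\big)+o_P(n^{-1/2}).\tag{10}$$
*If $a_n(f)a_n(g)=o_P(n^{-1/2})$, then $\sqrt n(\widehat\lambda-\lambda)$ converges weakly to the centered Gaussian law on $\mathbb C\simeq\mathbb R^2$ with the covariance of $\zeta_0$.*

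*With or without this last condition, a suitably normalized eigenfunction $\widehat f$ for $\widehat\lambda$ satisfies $\|\widehat f-f\|_n\to0$ in probability.*

The proof is in Appendix A.2. The expansion (10) contains no term of order $\operatorname{tr}H^2/n$. A model with $n/\log n$ learned features therefore has the same first-order variance as the ratio estimator $\sum_tg(X_t)f(X_{t+1})/\sum_tg(X_t)f(X_t)$, which uses the true eigenfunctions.

**Remark 11 (Efficiency).** Multiply the transition probability by $1+s\,h(y,y')$, where $h$ is real and bounded with $\mathbb E[h(X_0,X_1)\mid X_0]=0$. The derivative of the eigenvalue at $s=0$ is
$$\mathbb E[g(X_0)h(X_0,X_1)f(X_1)]=\mathbb E[\zeta_0\,h(X_0,X_1)].$$
The real and imaginary parts of $\zeta_0$ are themselves admissible directions $h$. Thus $\zeta_0$ is the canonical gradient, and its covariance is the information bound in the nonparametric Markov model (Greenwood and Wefelmeyer, 1995).

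## 7. Markov State Models and Kernel EDMD

### 7.1 Consistency Results

**Example 12 (States obtained by clustering).** Let $E$ be a compact subset of a Euclidean space that can be covered by $O(\delta^{-\nu})$ balls of radius $\delta$. Choose $m$ centers from the shuffled sample by farthest-point selection (Gonzalez, 1985). The centers are separated by at least their covering radius, so every sample point lies within $O(m^{-1/\nu})$ of a center.

Fix $s>0$. Use $\gamma=0$ and the polynomials of degree less than $s$ on each Voronoi cell. For $s\le1$, this is a Markov state model. We have $\operatorname{tr}H^2=O(m)$, and richness for $m\to\infty$ follows from the density of Lipschitz functions. The spectrum therefore converges whenever $m\to\infty$ and $m/n\to0$. No minimum number of visits per cell is required.

If $f$ and $g$ extend to functions of Hölder class $C^s$, Taylor's formula gives $a_n(f)a_n(g)=O(m^{-2s/\nu})$. For $s>\nu/4$, the efficient limit then holds throughout the range $n^{\nu/(4s)}\ll m\ll n$.

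**Example 13 (Adding learned features).** Let $k=k_0+k_1$, with both kernels bounded by one. Suppose $k_0$ is fixed and measurable, and its space $\mathscr H_0$ is dense in $L^2(\pi)$. Let $k_1$ be any unsupervised kernel, such as a Gaussian kernel on the codes of an autoencoder trained on single states.

Then $\operatorname{tr}H^2\le2/\gamma$, and $a_n(h)^2\le\gamma\|h\|_{\mathscr H_0}^2$ for $h\in\mathscr H_0$. The spectrum converges if $\gamma\to0$ and $n\gamma\to\infty$. If $f,g\in\mathscr H_0$, the efficient limit holds for $n^{-1}\ll\gamma\ll n^{-1/2}$, whatever $k_1$ is.

### 7.2 Optimality of the Assumptions

**Proposition 14 (Counterexamples).** *Let $\gamma=0$. In (a)–(c), the $X_t$ are independent and uniform on $[0,1]$, so that $\operatorname{spec}\mathcal K=\{0,1\}$.*

*(a) For each integer $1\le d\le n/8$, some unsupervised dictionary of size $d$ satisfies $\mathbb P[\rho(\widehat{\mathcal K},HA)\ge1/4]\ge d/n$.*

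*(b) A single function chosen with knowledge of the time order can give $\widehat{\mathcal K}=-1$.*

*(c) If $\sqrt n\ll d\ll n$, there is an unsupervised dictionary of size $d$ with $\|HAH\|\to0$ for which, with probability tending to one, $\|HSH\|=1$ and the symmetrized matrix $H(S+S^\top)H/2$ has an eigenvalue at least $1/2$.*

*(d) There is a uniformly ergodic chain, violating Assumption 1, with $\operatorname{spec}\mathcal K=\{1\}\cup\{|z|=1/2\}$, for which a single unsupervised function gives $\widehat{\mathcal K}\to-1$ in probability.*

*Proof.* (a) Use the indicators of the pairs $\{x_{2i-1},x_{2i}\}$ for $i\le d$. The only nonzero eigenvalue of $HA$ is $2d/n\le1/4$. If the points of one pair are consecutive in time, the nonnegative matrix representing $\widehat{\mathcal K}$ has a diagonal entry at least $1/2$. Its spectral radius is then at least $1/2$. By Bonferroni's inequality, this happens with probability at least
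$$\frac{2d}n-\binom d2\frac4{n(n-1)}\ge\frac dn.$$

(b) Take $h(X_t)=(-1)^t$.

(c) Use the indicators of $x_1,\dots,x_d$. Then $\|HAH\|=d/n$. Both remaining assertions hold if two of these points are consecutive in time. The probability that no two are is
$$\binom{n-d+1}d\Big/\binom nd\le\Big(1-\frac{d-1}n\Big)^d\to0.$$

(d) On $\mathbb R/\mathbb Z$, add a fixed irrational number $\vartheta$ with probability $1/2$, and otherwise draw a new uniform point. The Fourier basis gives the stated spectrum. Almost surely, $x_j-x_i=\vartheta$ exactly when $x_j$ follows $x_i$ by a rotation step. The shuffled sample thus reveals a longest run of rotations, whose number $N$ of points tends to infinity. Let $h$ alternate between $1$ and $-1$ along this run and vanish elsewhere. Then $\widehat{\mathcal K}$ equals $-(N-1)/N$ or $-1$. ∎

## 8. Conclusion

For Markov chains with a transition density bounded above and below, one trajectory can serve both to learn a representation from its unordered states and to estimate the spectrum. Any $o(n)$ degrees of freedom may be spent on the representation, and approximation is needed only at the sample points.

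The results do not cover features trained on time-lagged pairs, and Proposition 14(b) shows that these need further restrictions. We have not determined whether the lower bound on the density can be removed, or whether overlapping pairs at lags $\eta>1$ can replace thinning.

## Appendix A. Proofs

### A.1 Proof of Theorem 3

Write $p_{ij}:=p(x_i,x_j)$. We estimate $\mathbb E^\circ[W_TW_{T'}\mid x]$ by deleting the vertices of $T\cup T'$ from the cycle and inserting them again.

**Step 1: Insertion weights.** For labels $u,v$, define
$$\delta(u,v):=\Big|\frac1n\sum_{a=1}^n\frac{p_{au}\,p_{v\tau(a)}}{p_{a\tau(a)}}-1\Big|,\qquad\Delta^2:=\frac1{n^2}\sum_{u,v}\delta(u,v)^2+\frac1n\sum_u\delta(u,u)^2.$$
We claim that, for some $c_0=c_0(B)\in(0,1)$,
$$\mathbb E^\circ e^{c_0n\Delta^2}\le C.\tag{11}$$

It suffices to work under $\mathbb P$ and in time coordinates. For fixed $y,y'\in E$, put
$$F(y,y'):=\sum_{t=1}^{n-1}\Big(\frac{p(X_t,y)\,p(y',X_{t+1})}{p(X_t,X_{t+1})}-1\Big).$$
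Given the past up to time $t$, the $t$-th summand has expectation $h(X_t)$, where $h:=p(\cdot,y)-1$. By (2), $\tilde h:=\sum_{j\ge0}\mathcal K^jh$ is bounded by $B^2$, and $h=\tilde h-\mathcal K\tilde h$. Hence $F(y,y')$ is a martingale with increments bounded by $C$, plus a term bounded by $C$. Azuma's inequality gives $\mathbb Ee^{cF(y,y')^2/n}\le C$, uniformly in $y,y'$.

Now fix times $s\ne t$. Omitting the at most four summands that involve these times changes $F$ by at most $C$. Given all other states, $(X_s,X_t)$ has density at most $B^8$ with respect to $\pi\otimes\pi$. Thus $\mathbb Ee^{cF(X_s,X_t)^2/n}\le C$ for a smaller $c$. The case $s=t$ is the same. The closing edge of the cycle contributes one more bounded term. Jensen's inequality now proves (11).

Set $\Xi:=\mathbb E^\circ[e^{c_0n\Delta^2}\mid x]$.

**Step 2: Mixed moments.** Each $T\in\mathcal T_m$ is a disjoint union of directed paths and cycles. Given $T,T'\in\mathcal T_m$, call a path component of either one *free* if it shares no vertex with the other. For a path $P$, put
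$$D_P:=\sqrt{m/n}+\sum_{u,v\in P}\delta(u,v),$$
where $u,v$ run over its vertices. We show that
$$\big|\mathbb E^\circ[W_TW_{T'}\mid x]\big|\le C^mn^{-|T\cup T'|}\;\mathbb E^\circ\Big[\prod_{P\text{ free}}D_P\ \Big|\ x\Big].\tag{12}$$

Since $S_e^2=S_e$, we can write
$$W_TW_{T'}=\prod_{e\in T\cup T'}(\alpha_eS_e+\beta_e),\qquad|\alpha_e|\le C,\quad|\beta_e|\le C/n.\tag{13}$$
On edges belonging to only one of the two sets, $\alpha_e=1$ and $\beta_e=-p_e/n$.

Suppose first that $m>n/8$. By (3), each cycle has conditional probability at most $B^{2n}/(n-1)!$. At most $(n-j)!$ cycles contain $j$ prescribed edges, and $n!/(n-j)!\ge(n/e)^j$. These edges are therefore all present with probability at most $C^mn^{-j}$. Expanding (13) proves (12), because every $D_P\ge8^{-1/2}$.

Now let $m\le n/8$. Let $V$ be the vertex set of $T\cup T'$, so that $|V|\le4m\le n/2$. In addition to $x$, condition on the cycle $\omega$ obtained from $\tau$ by deleting $V$. Call its $n-|V|$ edges *slots*. The cycle $\tau$ is recovered by inserting a word, possibly empty, into each slot.

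An *item* is a directed path in $V$, possibly a single vertex. Write $U^-$ and $U^+$ for the first and last vertices of an item $U$. For a set $\mathcal U$ of $b\ge1$ disjoint items and a slot $s=(a,a')$, define
$$w_s(\mathcal U):=\sum_{(U_1,\dots,U_b)}\frac{p_{aU_1^-}\,p_{U_1^+U_2^-}\cdots p_{U_b^+a'}}{p_{aa'}},$$
where the sum runs over the orderings of $\mathcal U$. Put $w_s(\emptyset):=1$ and
$$Z(\mathcal U):=\sum_{\iota:\,\mathcal U\to\text{slots}}\ \prod_sw_s(\iota^{-1}(s)).$$

An edge set $J\subseteq T\cup T'$ can occur in $\tau$ only if it is a disjoint union of directed paths. In that case, let $\mathcal U_J$ be the set of the $|V|-|J|$ components of $(V,J)$. By (3),
$$\mathbb P^\circ[J\subseteq\tau\mid x,\omega]=\frac{Z(\mathcal U_J)}{Z(\mathcal U_\emptyset)}\prod_{e\in J}p_e,\qquad Z(\mathcal U_\emptyset)\ge\Big(\frac n{2B^3}\Big)^{|V|}.\tag{14}$$

Define cumulants $\kappa_s$ by requiring that $w_s(\mathcal U)$ be the sum, over all partitions of $\mathcal U$, of the product of $\kappa_s$ over the blocks. Put $\kappa:=\sum_s\kappa_s$. Assigning a slot to each block of a partition is the same as choosing $\iota$ and partitioning its fibers. Hence
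$$Z(\mathcal U)=\sum_{\text{partitions of }\mathcal U}\ \prod_{\text{blocks }\mathcal B}\kappa(\mathcal B).$$

The sum of $\prod_{\mathcal B}|\mathcal B|!$ over the partitions of a $b$-element set into $j$ blocks is $\frac{b!}{j!}\binom{b-1}{j-1}$. Also $w_s(\mathcal U)\le b!B^{3b}$. Möbius inversion, whose coefficients are $(-1)^{j-1}(j-1)!$, therefore gives
$$|\kappa(\mathcal U)|\le n\,b!\,(2B^3)^b.$$
Let $Z^\times(\mathcal U)$ be the part of $Z(\mathcal U)$ coming from partitions without singletons, with $Z^\times(\emptyset)=1$. Such partitions have at most $b/2$ blocks. For $1\le b\le4m$, it follows that
$$|Z^\times(\mathcal U)|\le C^b\max_{0\le j\le b/2}n^jb^{b-j}\le(Cn)^b(m/n)^{b/2}.\tag{15}$$

For a single item, $\kappa(\{U\})=\sum_sw_s(\{U\})$. The edge sets of $\omega$ and $\tau$ differ in at most $3|V|$ edges. Therefore
$$|\kappa(\{U\})/n-1|\le\delta(U^-,U^+)+Cm/n\tag{16}$$
for every $\tau$ compatible with $\omega$.

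Expand (13), use (14), and separate the singleton blocks. This gives
$$Z(\mathcal U_\emptyset)\,\mathbb E^\circ[W_TW_{T'}\mid x,\omega]=\sum_J\sum_{\mathcal V\subseteq\mathcal U_J}\ \prod_{e\in J}\alpha_ep_e\prod_{e\in(T\cup T')\setminus J}\beta_e\ \ Z^\times(\mathcal V)\prod_{U\in\mathcal U_J\setminus\mathcal V}\kappa(\{U\}).$$
There are at most $2^{6m}$ terms. By (15), each is bounded by
$$C^mn^{|V|-|T\cup T'|}(m/n)^{|\mathcal V|/2}.$$
Each free path accounts for exactly one power of $n$ in $n^{|V|-|T\cup T'|}$.

Call a free path *quiet* if none of its items belongs to $\mathcal V$. Group the terms according to the set of quiet paths, the part of $J$ outside these paths, and $\mathcal V$. Within a group, the sum over the remaining part of $J$ factorizes. A quiet path $P$ with $l\ge1$ edges contributes
$$n\prod_{e\in P}p_e\ \sum_{J'\subseteq P}(-1)^{l-|J'|}\prod_{U}\frac{\kappa(\{U\})}n,$$
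where $U$ runs over the $l+1-|J'|$ items into which $P$ is divided. The signs sum to zero. By (16), the contribution is thus at most $nC^lD_P$ in modulus.

Every other free path has an item in $\mathcal V$, and so receives a factor $\sqrt{m/n}\le D_P$ from (15). Each group is therefore bounded by $C^mn^{|V|-|T\cup T'|}\prod_{P\text{ free}}D_P$. Dividing by $Z(\mathcal U_\emptyset)$ and averaging proves (12).

**Step 3: Summation.** Let $D(T'|T)$ be the product of $D_P$ over the free paths of $T'$. We have
$$2|c_Tc_{T'}|\,D(T|T')D(T'|T)\le|c_T|^2D(T'|T)^2+|c_{T'}|^2D(T|T')^2,$$
and $|T\cup T'|=m+|T'\setminus T|$. By (12) and symmetry, it suffices to prove that every $T$ satisfies
$$\sum_{T'\in\mathcal T_m}n^{-|T'\setminus T|}D(T'|T)^2\le C^me^{c_0n\Delta^2}.\tag{17}$$
We split $T'$ into three parts and sum over each separately.

*Components meeting $T$.* There are at most $2^m$ choices of $T'\cap T$. Cut the remaining edges of these components at the vertices of $T$. Each resulting segment has an endpoint in $T$. Assign it to its initial vertex if that lies in $T$, and to its terminal vertex otherwise. Each of the at most $2m$ vertices of $T$ receives at most one outgoing and one incoming segment. The lengths sum to at most $m$, so they can be chosen in at most $2^{5m}$ ways. Each edge then requires one further label, which cancels its factor $1/n$. This part contributes at most $2^{6m}$.

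*Cycles disjoint from $T$.* There are at most $\binom njj!\le n^j$ collections with $j$ edges in total. This part contributes at most $m+1$.

*Free paths.* By the Cauchy–Schwarz inequality and the definition of $\Delta$,
$$n^{-l}\sum_{P\text{ with }l\text{ edges}}D_P^2\le C^l(m+n\Delta^2).$$
A collection of $j$ paths has $j!$ orderings, and there are at most $2^m$ possible sequences of lengths. This part therefore contributes at most
$$C^m\sum_{j\le m}\frac{(m+n\Delta^2)^j}{j!}\le(C/c_0)^me^{c_0(m+n\Delta^2)}.$$

Multiplying the three bounds proves (17). ∎

### A.2 Proof of Theorem 10

Choose a deterministic $d=o(n)$ with $\mathbb P[\operatorname{tr}H^2>d]\to0$, and replace $k$ by zero on that event. Then $r=\sqrt{d/n}\to0$. Fix a closed disc $\mathbb D$ centered at $\lambda$ that contains neither zero nor another eigenvalue of $\mathcal K$. The estimates below are uniform in $z\in\mathbb D$ unless stated otherwise, and we discard events of vanishing probability. Constants may now depend on $\mathcal K$, $\lambda$, $f$ and $g$.

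**Step 1: Removing the eigenvalue.** Put $p_0(y,y'):=p(y,y')-\lambda f(y)g(y')$ and $A_0:=A_{p_0}$, so that $A=A_0+\lambda fg^\top/n$. We claim that
$$\|A_0f\|_n+\|A_0^\top g\|_n+|\langle g,f\rangle_n-1|=O_P(n^{-1/2}),\qquad\langle g,A_0f\rangle_n=O_P(n^{-1}).\tag{18}$$

The function $p_0(y,y')f(y')$ has mean zero in $y'$, and $g(y)p_0(y,y')$ has mean zero in $y$. Consider at most four times, one of which is at distance $j\ge1$ from all the others. By (2), replacing the state at that time by an independent copy changes the joint density by $O(\theta^j)$.

For fixed $s$, expand $\mathbb E|\sum_tp_0(X_s,X_t)f(X_t)|^2$ as a sum over $t,t'$. There are $O(n(j+1))$ pairs in which each of $t,t'$ is within distance $j$ of another of the three times. The second moment is therefore $O(n)$. This bounds $\|A_0f\|_n$, and the next two terms in (18) are treated in the same way.

In the second moment of $\sum_{s,t}g(X_s)p_0(X_s,X_t)f(X_t)$, all four variables are centered. There are $O(n^2(j+1)^2)$ quadruples in which each time is within distance $j$ of another. This second moment is $O(n^2)$, which completes the proof of (18).

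The operator $\mathcal K_{p_0}$ has no spectrum in $\mathbb D$, and $HA_0$ and $A_0H$ have the same eigenvalues. By Lemma 7 and (1), their resolvents are $O_P(1)$ on $\mathbb D$. By (4),
$$\|(H_z-H)A_0\|_2+\|A_0(H_z-H)\|_2=O_P(r).$$
Hence $(z-H_zA_0)^{-1}$ and $(z-A_0H_z)^{-1}$ also have norm $O_P(1)$. Define
$$R_z:=(z-H_zA_0)^{-1}H_z,\qquad N_z:=A_0(z-H_zA_0)^{-1}=(z-A_0H_z)^{-1}A_0.$$
They satisfy
$$zR_z=H_z+H_zN_zH_z,\qquad zN_z=A_0+A_0H_zN_z.\tag{19}$$
For a vector $u$ depending only on $x$, (4) also gives $\|H_zu\|_n+\|H_z^\top u\|_n=O_P(1)\|u\|_n$.

**Step 2: The scalar equation.** Let $\mathcal E$ denote any remainder of order $O_P(a_n(f)a_n(g))+o_P(n^{-1/2})$. Write
$$H_zf=f'-f^\perp,\qquad f':=f+H\Gamma_zHf/z,\qquad f^\perp:=(I-H)f.$$
Define $H_z^\top g=g'-g^\perp$ in the same way, with $\Gamma_z^\top$ in place of $\Gamma_z$. By (4) and (18),
$$\|f'-f\|_n+\|g'-g\|_n=O_P(r),\qquad\|A_0f'\|_n+\|A_0^\top g'\|_n=O_P(n^{-1/2}).$$
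The two formulas for $N_z$ now show that $N_zf$, $N_zf'$, $N_z^\top g$ and $N_z^\top g'$ are all $O_P(n^{-1/2})$ in $\|\cdot\|_n$. By richness, $\|f^\perp\|_n\le a_n(f)=o_P(1)$, and likewise for $g$. Consequently,
$$\langle g,H_zN_zH_zf\rangle_n=\langle g,N_zf\rangle_n+\langle g^\perp,N_zf^\perp\rangle_n+o_P(n^{-1/2}).$$
The second term is $O_P(a_n(f)a_n(g))$. For the first, (18) and (19) give
$$z\langle g,N_zf\rangle_n=\langle g,A_0f\rangle_n+\langle H_z^\top A_0^\top g,N_zf\rangle_n=O_P(n^{-1}).$$

Next,
$$\langle g,H_zf\rangle_n=\langle g,f\rangle_n-\langle g,(I-H)f\rangle_n+\langle Hg,\Gamma_zHf\rangle_n/z.$$
The middle term has modulus at most $a_n(f)a_n(g)$. By (4), (5) and richness,
$$\langle Hg,\Gamma_zHf\rangle_n=\langle g,Wf\rangle_n+o_P(n^{-1/2}).$$
Combining these estimates with (19) yields
$$z\langle g,R_zf\rangle_n=\langle g,f\rangle_n+\langle g,Wf\rangle_n/z+\mathcal E.\tag{20}$$
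Theorem 3 with $m=1$ shows that $\langle g,Wf\rangle_n=O_P(n^{-1/2})$.

**Step 3: The end of the trajectory.** Put $\psi(z):=1-\lambda\langle g,R_zf\rangle_n$. We have
$$z-H_zA=(z-H_zA_0)(I-\lambda R_zfg^\top/n).$$
By (9) and the Sherman–Morrison formula, the eigenvalues of $\widehat{\mathcal K}$ in $\mathbb D$ are the zeros of
$$\psi(z)\big(1-b_z^\top R_ze_\ell\big)-\frac\lambda n\,(b_z^\top R_zf)(g^\top R_ze_\ell).\tag{21}$$
By (8), $|R_ze_\ell|=O_P(r)$. Thus $b_z^\top R_ze_\ell=o_P(1)$ and $g^\top R_ze_\ell=O_P(r\sqrt n)$.

The vector $R_zf$ is holomorphic in $z$, depends only on $(x,\tau)$, and satisfies $\|R_zf\|_n=O_P(1)$. Under $\mathbb P^\circ$, both $\ell$ and $\tau(\ell)$ are uniform given $(x,\tau)$. The corresponding two coordinates of $R_zf$ are therefore $O_P(1)$ in $L^2(\partial\mathbb D)$. By Cauchy's formula, $b_z^\top R_zf=O_P(1)$ uniformly on the concentric disc of half the radius.

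Theorem 8 gives $\widehat\lambda\to\lambda$ in probability. Evaluating (21) at $\widehat\lambda$ thus yields $\psi(\widehat\lambda)=O_P(r/\sqrt n)$. By (20),
$$\widehat\lambda=\lambda\langle g,f\rangle_n+\langle g,Wf\rangle_n+\mathcal E.$$
Now
$$\langle g,Wf\rangle_n=\langle g,Sf\rangle_n-\lambda\langle g,f\rangle_n^2-\langle g,A_0f\rangle_n,$$
and (18) gives $\langle g,f\rangle_n^2=2\langle g,f\rangle_n-1+O_P(1/n)$. Hence
$$\widehat\lambda-\lambda=\langle g,(S-\lambda)f\rangle_n+\mathcal E.$$
The closing edge contributes $O(1/n)$, so this is (10). The Gaussian limit follows, under $\mathbb P$, from the central limit theorem for stationary ergodic martingale differences.

**Step 4: The eigenfunction.** Let $z=\widehat\lambda$, and let $v$ be the vector of sample values of an associated eigenfunction, with $\|v\|_n=1$. The identities in the proof of Theorem 6 give $(z-HS)v=He_\ell b_z^\top v$. By (7),
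$$v=\lambda\langle g,v\rangle_nR_zf+R_ze_\ell b_z^\top v.$$
The last term is $O_P(r)$ in $\|\cdot\|_n$. In the same norm,
$$R_zf-f/z=(z-H_zA_0)^{-1}\big(H_zf-f+H_zA_0f/z\big)=o_P(1).$$
Hence $v=\langle g,v\rangle_nf+o_P(1)$. Since $\|v\|_n=1$ and $f$ is bounded, the coefficient is bounded away from zero with probability tending to one. Dividing by it proves the last assertion. ∎
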